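# Sharp Worst-Case Complexity of the Spectral Three-Term Conjugate Gradient Method with Exact Line Search on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, the worst-case complexity of the spectral three-term conjugate gradient method with random parameter of Zhou, Yang, and Cao is determined on strictly convex quadratics under exact line search. Let the Hessian spectrum lie in $[\mu,L]$, with $\kappa=L/\mu\ge2$, and let $\ell=\ln(1/\varepsilon)$, with $0<\varepsilon\le1/2$. For both spectral parameters of the method, the number of iterations needed to reduce the objective gap by the factor $\varepsilon$, in the worst case over all dimensions, is
$$(\kappa\ell)^{2/3}+\sqrt\kappa\,\ell+\frac{\kappa\ell}{\max\{1,L\}}$$
up to absolute constant factors. The last term disappears when the spectral parameter is fixed at one. Thus, at fixed accuracy, scaling the objective can lower the complexity from order $\kappa$ to order $\kappa^{2/3}$, but no further. The upper bound follows from an almost monotone curvature estimate. The lower bound combines approximate conservation laws with Brouwer's fixed point theorem.

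## 1. Introduction

Consider the strictly convex quadratic problem
$$\min_{x\in\mathbb R^n} f(x)=f^*+\tfrac12(x-x^*)^TA(x-x^*),\qquad \mu I\preceq A\preceq LI, \tag{1}$$
where $A$ is symmetric, $\mu>0$, and $\kappa=L/\mu\ge2$. A line search method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0, \tag{2}$$
in which $g_k=\nabla f(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The progress guaranteed by $K\ge1$ iterations is
$$\mathcal S(K)=\inf\ \ln\frac{f(x_0)-f^*}{f(x_K)-f^*}, \tag{3}$$
where the infimum is over all $n$, all problems (1), and all $x_0\ne x^*$. A run that has reached $x^*$ counts as $+\infty$. The complexity $\mathcal N(\varepsilon)$ is the least $K$ with $\mathcal S(K)\ge\ell=\ln(1/\varepsilon)$. The symbol $\asymp$ denotes equality up to positive absolute constant factors.

For steepest descent with exact line search [1] and for the conjugate gradient (CG) method [2, 3], it is classical that
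$$\mathcal S(K)\asymp\frac K\kappa\qquad\text{and}\qquad\mathcal S(K)\asymp\frac K\kappa\min\{K,\sqrt\kappa\}, \tag{4}$$
respectively.

Dai and Liao [4] introduced directions of the form
$$d_{k+1}=-\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}+t_k\frac{s_ks_k^T}{s_k^Ty_k}\Big)g_{k+1}. \tag{5}$$
Babaie-Kafaki and Ghanbari [5] used the symmetric part of this matrix to find values of $t_k$ that ensure descent. On problem (1) with exact line search, every method (5) is the CG method.

Zhou, Yang, and Cao [6] took the symmetric part itself, with a spectral parameter added, as the direction matrix. Their spectral three-term conjugate gradient (STCG) method uses
$$d_{k+1}=-\Big(\theta_{k+1}I-\frac12\frac{s_ky_k^T+y_ks_k^T}{s_k^Ty_k}+t_k\frac{s_ks_k^T}{s_k^Ty_k}\Big)g_{k+1}, \tag{6}$$
where $t_k$ is random and $\theta_{k+1}$ is a Barzilai–Borwein quotient [7] truncated from below:
$$\text{(R1)}\ \ \theta_{k+1}=\max\Big\{1,\frac{\|s_k\|^2}{s_k^Ty_k}\Big\},\qquad\text{(R2)}\ \ \theta_{k+1}=\max\Big\{1,\frac{s_k^Ty_k}{\|y_k\|^2}\Big\}. \tag{7}$$
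They studied descent and global convergence, but gave no rate. We also consider the rule (R0), $\theta_{k+1}=1$.

Crowder and Wolfe [8] and Powell [9] showed that CG can lose finite termination and converge only linearly when its first direction is changed. Forsythe [10] and Colbrook et al. [11] studied the limiting directions of restarted CG. These results describe asymptotic behavior on a fixed problem.

Das Gupta et al. [12] obtained nonasymptotic bounds for the Polak–Ribière–Polyak and Fletcher–Reeves methods on smooth strongly convex functions, with examples on which they do no better than steepest descent. Kuruzov et al. [13] proved that the plane search form of CG is not uniformly accelerated on that class. These methods all reduce to CG on (1), so their slow examples are nonquadratic.

STCG does not reduce to CG, because symmetrization halves the term responsible for conjugacy. It is therefore natural to ask how much of the gap between the two rates in (4) is retained. We prove that, under exact line search,
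$$\mathcal S(K)\asymp\frac K\kappa\min\{\sqrt K,\sqrt\kappa,\bar L\},\qquad 
\bar L=\begin{cases}\max\{1,L\}&\text{for (R1), (R2)},\\ +\infty&\text{for (R0)},\end{cases} \tag{8}$$
and consequently, for $0<\varepsilon\le1/2$,
$$\mathcal N(\varepsilon)\asymp(\kappa\ell)^{2/3}+\sqrt\kappa\,\ell+\kappa\ell/\bar L. \tag{9}$$
We know of no published iteration bound for (6) below the steepest descent order $\kappa\ell$, nor of a lower bound above the Chebyshev order $\sqrt\kappa\,\ell$. Our contributions, all for problem (1) with exact line search, are the following:

(i) A dimension-free guarantee is proved for every iteration count and every realization of the random parameter.

(ii) Slow quadratics in $\lceil\sqrt K\rceil+1$ variables are obtained, which show that the term $\sqrt K$ in (8), and hence the exponent $2/3$, is exact.

(iii) Rules (R1) and (R2) are shown to have the same worst-case order, and its dependence on the scale of $f$ is determined.

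Section 2 derives scalar recurrences for the method. Section 3 proves the guarantee, and Section 4 proves that it is sharp. Section 5 applies the result to the choice of scaling and spectral parameter. The last section concludes.

## 2. The Spectral Three-Term Conjugate Gradient Method with Exact Line Search

The following assumption is in force throughout.

**Assumption 1.** The function $f$ has the form (1) with $\kappa\ge2$, the step $\alpha_k$ minimizes $f(x_k+\alpha d_k)$, and one of (R0), (R1), (R2) is used at all iterations.

On a quadratic, the exact step satisfies the strong Wolfe conditions whenever the sufficient decrease constant is at most $1/2$. This includes the value $0.1$ used in [6]. Since $s_k^Tg_{k+1}=0$, formula (6) becomes
$$d_{k+1}=-\theta_{k+1}g_{k+1}+\frac12\,\frac{y_k^Tg_{k+1}}{s_k^Ty_k}\,s_k, \tag{10}$$
whatever the value of $t_k$.

**Algorithm 1** (STCG with exact line search).

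*Step 0.* Choose $x_0$, and put $d_0=-g_0$, $\theta_0=1$, $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Find the exact step $\alpha_k$ and obtain $x_{k+1}$ from (2).

*Step 3.* Obtain $\theta_{k+1}$ from the chosen rule and $d_{k+1}$ from (10). Increase $k$ by one and return to Step 1.

Let $\|v\|_A^2=v^TAv$, $p_k=-d_k/\theta_k$, $h_k=\alpha_k\theta_k$, and $\gamma_k=1/(2\theta_{k+1})$. Then $p_0=g_0$ and
$$g_{k+1}=g_k-h_kAp_k,\qquad p_{k+1}=g_{k+1}+\beta_kp_k,\qquad \beta_k=-\gamma_k\frac{g_{k+1}^TAp_k}{\|p_k\|_A^2}. \tag{11}$$
The line search gives
$$g_{k+1}^Tp_k=0,\qquad g_k^Tp_k=\|g_k\|^2,\qquad h_k=\|g_k\|^2/\|p_k\|_A^2. \tag{12}$$
For $g_k\ne0$, define
$$\chi_k=-\frac{g_k^Tg_{k+1}}{\|g_k\|^2},\qquad \Lambda_k=\frac{4\chi_k}{h_k},\qquad B_k=\frac{\|p_k\|^2}{\|p_k\|_A^2}=\frac{\|s_k\|^2}{s_k^Ty_k}. \tag{13}$$
In particular, $\chi_0=\Lambda_0=0$ and $B_0=h_0$. If also $g_{k+1}\neq0$, define
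$$r_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad c_k=\frac{\chi_k}{r_k},\qquad W_k=\frac{(g_{k+1}^TAp_k)^2}{\|g_{k+1}\|^2\|p_k\|_A^2},\qquad \nu_k=1-\frac1{\theta_{k+1}}. \tag{14}$$
Thus $c_k$ is the cosine of the angle between $g_k$ and $-g_{k+1}$. The next lemma shows that the curvature estimate $\Lambda_k$ cannot decrease when $\theta_{k+1}=1$. Its role resembles that of the monotone quantity in Akaike's analysis of steepest descent [1].

**Lemma 2.** *If $g_k\ne0$, then $h_k\ge1/L$, $0\le\chi_k\le1$, and $0\le\Lambda_k\le L$. If also $g_{k+1}\ne0$, then*
$$W_k=\frac{(r_k+c_k)^2}{h_k},\qquad \Lambda_k=(1-\xi_k^2)W_k,\qquad \Lambda_{k+1}=(1-\nu_k^2)W_k, \tag{15}$$
*where $\xi_k=(r_k-c_k)/(r_k+c_k)\in(-1,1]$. Moreover, $\beta_k>0$ and*
$$B_{k+1}=h_{k+1}+\frac{\chi_{k+1}}{2\theta_{k+1}-1}B_k. \tag{16}$$

*Proof.* The first assertions are clear for $k=0$. Suppose that they hold for $k$ and that $g_{k+1}\ne0$. By (11),
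$$-h_kg_{k+1}^TAp_k=g_{k+1}^T(g_{k+1}-g_k)=r_k(r_k+c_k)\|g_k\|^2>0.$$
With (12), this gives $\beta_k>0$ and the first formula in (15). The second follows from $4c_kr_k=(1-\xi_k^2)(r_k+c_k)^2$.

Next, $p_{k+1}^TAp_k=(1-\gamma_k)g_{k+1}^TAp_k$. Using $g_{k+2}^Tp_{k+1}=g_{k+1}^Tp_k=0$, we find
$$-g_{k+2}^Tg_{k+1}=\beta_kg_{k+2}^Tp_k=-\beta_kh_{k+1}p_{k+1}^TAp_k=\gamma_k(1-\gamma_k)h_{k+1}W_k\|g_{k+1}\|^2.$$
Since $\gamma_k\le1/2$, it follows that
$$\chi_{k+1}=\gamma_k(1-\gamma_k)h_{k+1}W_k=\frac{\gamma_k}{1-\gamma_k}\,\frac{(p_{k+1}^TAp_k)^2}{\|p_{k+1}\|_A^2\|p_k\|_A^2}\in[0,1]. \tag{17}$$
As $4\gamma_k(1-\gamma_k)=1-\nu_k^2$, this proves the last formula in (15). The Cauchy–Schwarz inequality gives $W_k\le L$, so $\Lambda_{k+1}\le L$. Also,
$$\|p_{k+1}\|_A^2=\|g_{k+1}\|_A^2-\gamma_k(2-\gamma_k)W_k\|g_{k+1}\|^2\le L\|g_{k+1}\|^2,$$
so $h_{k+1}\ge1/L$. Finally, dividing $\|p_{k+1}\|^2=\|g_{k+1}\|^2+\beta_k^2\|p_k\|^2$ by $\|p_{k+1}\|_A^2$ gives $B_{k+1}=h_{k+1}+\gamma_k^2h_{k+1}W_kB_k$. By (17), this is (16). □

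Put $\delta=0$ for (R0), and $\delta=1$ for (R1) and (R2).

**Lemma 3.** *If $g_k\ne0$, then*
$$1\le\theta_{k+1}\le1+\delta h_k. \tag{18}$$

*Proof.* The case (R0) is immediate. For (R1), we have $B_0=h_0$. For $k\ge1$, we have $B_{k-1}\le\theta_k\le2\theta_k-1$, so (16) gives $B_k\le h_k+1$. For (R2), we have $s_k^Ty_k=h_k\|g_k\|^2$, while $\chi_k\ge0$ implies $\|y_k\|\ge\|g_k\|$. Hence $s_k^Ty_k/\|y_k\|^2\le h_k$. □

## 3. Convergence Analysis

To measure progress, set
$$E_k=g_k^TA^{-1}g_k=2(f(x_k)-f^*),\qquad u_k=\frac{\|g_k\|^2}{\mu E_k}\ge1,\qquad \pi_k=\ln\frac{E_k}{E_{k+1}}. \tag{19}$$
By (11) and (12), $E_k-E_{k+1}=h_k\|g_k\|^2$. Therefore
$$\pi_k\ge1-\frac{E_{k+1}}{E_k}=\mu h_ku_k\ge\mu h_k\ge\frac1\kappa. \tag{20}$$
To improve on this steepest descent estimate, we need $u_k$ to be large for many $k$. The following lemma shows that, read backward in time, $u_k$ gains one unit per step, up to a relative loss $\zeta_k$.

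**Lemma 4.** *Suppose that $g_{k+1}\ne0$, and let $\zeta_k=4|\xi_k|+\pi_k$. Then*
$$u_k\ge(1-\zeta_k)(u_{k+1}+1),\qquad \mu u_{k+1}\le(e^{\pi_k}-1)W_k. \tag{21}$$

*Proof.* Let $v=g_{k+1}-ty_k$ be the component of $g_{k+1}$ orthogonal to $y_k$. Since $g_{k+1}^TA^{-1}y_k=g_{k+1}^Ts_k=0$, we have $v^TA^{-1}v\ge E_{k+1}$. The pairs $(g_{k+1},y_k)$ and $(g_{k+1},g_k)$ have the same Gram determinant, and $\|y_k\|\ge\|g_k\|$. Thus
$$\mu E_{k+1}\le\|v\|^2=\frac{\|g_k\|^2\|g_{k+1}\|^2(1-c_k^2)}{\|y_k\|^2}\le(1-c_k^2)\|g_{k+1}\|^2.$$
In other words, $(1-c_k^2)u_{k+1}\ge1$, and so
$$c_k^2(u_{k+1}+1)\le u_{k+1}=r_k^2e^{\pi_k}u_k.$$
If $c_k\le r_k$, then $1-(c_k/r_k)^2=\xi_k(1+c_k/r_k)^2\le4\xi_k$. Hence $(c_k/r_k)^2e^{-\pi_k}\ge1-\zeta_k$ in all cases, which proves the first inequality. The second follows from $e^{\pi_k}-1=\mu u_{k+1}h_k/r_k^2$ and $r_k^2\le h_kW_k$. □

The total loss is controlled by the bound $\Lambda_k\le L$. Write $t^+=\max\{t,0\}$.

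**Lemma 5.** *Suppose that $g_K\neq0$, and let $S=\ln(E_0/E_K)$. Then*
$$\sum_{k=0}^{K-1}\big[(\Lambda_{k+1}-\Lambda_k)^++\Lambda_k\zeta_k\big]\le4L\sqrt K+27\delta K+LS. \tag{22}$$

*Proof.* Lemmas 2 and 3 give $\nu_k\Lambda_k\le\delta h_k\Lambda_k\le4\delta$. By (15),
$$\Lambda_{k+1}\ge(1-\nu_k^2)(1+\xi_k^2)\Lambda_k. \tag{23}$$
In particular, $\Lambda_{k+1}\ge\Lambda_k-4\delta$. Since $\Lambda_0=0$ and $\Lambda_K\le L$, we get $\sum(\Lambda_{k+1}-\Lambda_k)^+\le L+4\delta K$. Inequality (23) also gives
$$\Lambda_{k+1}^2-\Lambda_k^2\ge2\Lambda_k(\Lambda_{k+1}-\Lambda_k)\ge2\Lambda_k^2(\xi_k^2-2\nu_k^2)\ge2\Lambda_k^2\xi_k^2-64\delta.$$
Summing and applying the Cauchy–Schwarz inequality, we obtain
$$4\sum\Lambda_k|\xi_k|\le4\sqrt{K(L^2/2+32\delta K)}\le3L\sqrt K+23\delta K.$$
Finally, $\sum\Lambda_k\pi_k\le LS$. Adding the three bounds proves (22). □

**Theorem 6.** *Under Assumption 1, for every starting point and every $K\ge1$, Algorithm 1 either reaches $x^*$ within $K$ iterations or satisfies*
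$$f(x_K)-f^*\le\exp\Big(-\frac{K}{800\kappa}\min\{\sqrt K,\sqrt\kappa,\bar L\}\Big)\,(f(x_0)-f^*). \tag{24}$$

*Proof.* Suppose that $g_K\ne0$. Put $S=\ln(E_0/E_K)$, $z=\kappa S/K$, and $\bar\pi=2S/K$. By (20), $z\ge1$. If $\bar\pi>1$, then $z>\kappa/2$. If $\delta\bar\pi>\mu$, then $z>L/2$, and hence $z\ge\bar L/2$. In both cases (24) holds. We may therefore assume that $\bar\pi\le1$ and $\delta\bar\pi\le\mu$.

Call an index $k<K$ *slow* if $\pi_k\le\bar\pi$. At least $K/2$ indices are slow. For such an index, (20) gives $\delta h_k\le1$. Then $\theta_{k+1}\le2$ by (18), and $W_k\le\frac43\Lambda_{k+1}$ by (15). The second inequality in (21) now yields
$$u_{k+1}+1\le2u_{k+1}\le\frac{4\bar\pi}{\mu}W_k\le\eta\Lambda_{k+1},\qquad \eta:=\frac{6\bar\pi}\mu=\frac{12z}{L}. \tag{25}$$

Define $\Phi_k=\min\{u_k,\eta\Lambda_k\}\ge0$. For every $k<K$, the first inequality in (21) implies
$$\begin{aligned}\Phi_k&\ge(1-\zeta_k)\min\{u_{k+1}+1,\eta\Lambda_k\}\\&\ge\min\{u_{k+1}+1,\eta\Lambda_{k+1}\}-\eta\big[(\Lambda_{k+1}-\Lambda_k)^++\Lambda_k\zeta_k\big].\end{aligned}$$
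The last minimum is always at least $\Phi_{k+1}$. By (25), it equals $\Phi_{k+1}+1$ when $k$ is slow. Since $\Phi_0=0$, summation and Lemma 5 give $K/2\le\eta(4L\sqrt K+27\delta K+LS)$, that is,
$$1\le\frac{96z}{\sqrt K}+\frac{648\,\delta z}{L}+\frac{24z^2}{\kappa}. \tag{26}$$
Suppose that $800z<\min\{\sqrt K,\sqrt\kappa,\bar L\}$. If $\delta=1$, then $z\ge1$ forces $\bar L=L$. The right side of (26) is thus less than $744/800+24/800^2<1$, a contradiction. □

## 4. Worst-Case Problems

In this section, each of the three terms in (24) is shown to be necessary. The first lemma is the classical Chebyshev bound (see [3]), whose short proof we recall.

**Lemma 7.** *For all three rules, $\mathcal S(K)\le14K/\sqrt\kappa$.*

*Proof.* Let $A$ be diagonal, with entries $\lambda_0,\dots,\lambda_K$ at the extreme points of the Chebyshev polynomial $T_K$ transplanted to $[\mu,L]$. Let $a_j$ be the value at zero of the $j$th Lagrange basis polynomial, and take $g_{0,j}^2=\lambda_j|a_j|$. The signs of the $a_j$ alternate, so
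$$E_0=\sum|a_j|=T_K\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^K.$$
By (11), $g_K=P(A)g_0$ with $\deg P\le K$ and $P(0)=1$. Hence $1=(\sum a_jP(\lambda_j))^2\le E_0E_K$. It follows that $\ln(E_0/E_K)\le2\ln E_0\le4K/(\sqrt\kappa-1)\le14K/\sqrt\kappa$. □

**Lemma 8.** *For (R1) and (R2), $\mathcal S(K)\le504K\bar L/\kappa$.*

*Proof.* If $\kappa<36\bar L$, use Lemma 7. Otherwise let $\lambda=\min\{L,1/2\}$ and $A=\operatorname{diag}(\mu,\lambda)$, so that $\mu/\lambda\le2\bar L/\kappa\le1/18$.

Suppose that $p_k$ is parallel to $(1,w)$. Both quotients in (7) are continuous functions of $w^2$ and are at least $1/\lambda\ge2$, so $0<\gamma_k\le1/4$. The gradient $g_{k+1}$ is a multiple of $(w,-1)$. By (11), $p_{k+1}$ is the same multiple of
$$\big(w(1+\varphi),\,-1+\varphi w^2\big),\qquad \varphi=\frac{\gamma_k(\lambda-\mu)}{\mu+\lambda w^2}.$$
This vector is parallel to $(1,-w)$ if $w^2+2\varphi w^2=1$. Since $0<2\varphi w^2<1/2$ for $w\ne0$, the equation has a solution with $1/2<w^2<1$.

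Take $g_0=(1,w)$ for this solution. Then each $p_k$ is parallel to $(1,\pm w)$, and each later gradient is parallel to $(w,\pm1)$. Thus $u_k\le3$ and $h_k\le B_k\le3/\lambda$. By (20), $1-E_{k+1}/E_k\le9\mu/\lambda\le1/2$. The run therefore does not terminate, and $\pi_k\le18\mu/\lambda\le36\bar L/\kappa$. □

We turn to the term $\sqrt K$. In the problems below, fast progress requires a large $B_k$. We show that $B_k$ can become large only if the gradient stays concentrated on one eigenvector for a long time. A fixed point argument then provides a starting point for which this never happens.

In Lemmas 9–12 we use (R0), with $L=1$ and $\mu\le1/100$. For an integer $J\ge1$, let
$$A=\operatorname{diag}(\lambda_0,\dots,\lambda_J),\qquad\lambda_0=\mu,\qquad\lambda_j=\frac34+\frac j{4J}\quad(1\le j\le J), \tag{27}$$
and choose $x_0$ so that
$$g_0=(3,\sqrt{w_1},\dots,\sqrt{w_J}),\qquad w\in\Delta:=\Big\{w\in\mathbb R^J: w\ge0,\ \sum w_j=1\Big\}. \tag{28}$$
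Any two eigenvalues differ by at least $1/(4J)$. Define the unit vectors
$$X_k=(-1)^k\frac{g_k}{\|g_k\|},\qquad Z_k=(-1)^k\frac{A^{1/2}p_k}{\|p_k\|_A},$$
and, for $k\ge1$, put
$$v_k=A^{1/2}X_k-\sqrt{\Lambda_k}\,Z_{k-1},\qquad e_k=1-\chi_k+\frac1{B_{k-1}}. \tag{29}$$
A second subscript denotes a coordinate.

**Lemma 9.** *For every $w\in\Delta$, the run does not terminate and $B_0\le14$. For $k\ge1$,*
$$\tfrac12\le\Lambda_k\le1,\qquad1\le h_k\le8,\qquad \frac1{6B_{k-1}}\le X_{k,0}^2\le\frac4{3B_{k-1}}, \tag{30}$$
$$r_kX_{k+1}+X_k=\sqrt{h_k}\,A^{1/2}Z_k,\qquad Z_k+\sqrt{\chi_k}\,Z_{k-1}=\sqrt{h_k}\,A^{1/2}X_k, \tag{31}$$
$$v_k^TZ_{k-1}=0,\qquad Z_k^TZ_{k-1}=\sqrt{\chi_k},\qquad\|v_k\|^2\le1-\chi_k. \tag{32}$$
*If $e_k+e_{k+1}\le1/8$, then also*
$$r_k^2\ge3/4,\qquad|r_k^2-1|\le8(e_k+e_{k+1}). \tag{33}$$

*Proof.* Let $\bar\lambda=\sum_{j\ge1}\lambda_jw_j\in[3/4,1]$. Then $B_0=h_0=10/(\bar\lambda+9\mu)\le14$, and
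$$\frac{\|g_1\|^2}{h_0\|g_0\|^2}=\frac{\|Ag_0\|^2}{\bar\lambda+9\mu}-\frac{\bar\lambda+9\mu}{10}\ge\frac34\cdot\frac{0.75}{0.84}-0.109>\frac12.$$
Thus $g_1\ne0$ and $\Lambda_1=W_0>1/2$. Whenever $\Lambda_k>0$, definition (13) shows that $g_{k+1}\ne0$, and (15) gives $\Lambda_{k+1}=W_k\ge\Lambda_k$. This proves nontermination and the bounds on $\Lambda_k$. The bounds on $h_k=4\chi_k/\Lambda_k$ follow from Lemma 2.

Equations (31) are the first two equations of (11) after normalization, because $\beta_{k-1}\|p_{k-1}\|_A/\|p_k\|_A=\frac12\sqrt{h_kW_{k-1}}=\sqrt{\chi_k}$. We also have $Z_{k-1}^TA^{1/2}X_k=\sqrt{W_{k-1}}=\sqrt{\Lambda_k}$, so $v_k\perp Z_{k-1}$. The second equation of (31) can then be written as
$$Z_k=\sqrt{\chi_k}\,Z_{k-1}+\sqrt{h_k}\,v_k=\tfrac12\sqrt{h_k}\,(A^{1/2}X_k+v_k). \tag{34}$$
Hence $h_k\|v_k\|^2=1-\chi_k$, and (32) follows.

Since $X_k\perp p_{k-1}$, Bessel's inequality gives
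$$X_{k,0}^2\le1-\frac{p_{k-1,0}^2}{\|p_{k-1}\|^2}\le\frac4{3B_{k-1}}.$$
The same orthogonality reads $X_k^TA^{-1/2}Z_{k-1}=0$. Moreover, $\|A^{-1/2}Z_{k-1}\|^2=B_{k-1}$, and $(1-\lambda_j)/\sqrt{\lambda_j}\le1/\sqrt{12}$ for $j\ge1$. Therefore
$$\frac1{\sqrt2}\le\sqrt{\Lambda_k}=X_k^T(A^{1/2}-A^{-1/2})Z_{k-1}\le|X_{k,0}|\sqrt{B_{k-1}}+\frac1{\sqrt{12}}.$$
As $(1/\sqrt2-1/\sqrt{12})^2>1/6$, this completes (30).

Finally, let $q=\frac12\sqrt{h_k\Lambda_{k+1}}\le\sqrt2$. By (29) and (34), $A^{1/2}(X_{k+1}-qX_k)=qv_k+v_{k+1}$. Treating coordinate $0$ separately, we get
$$\begin{aligned}1-c_k^2&\le\|X_{k+1}-qX_k\|^2\\&\le(1+q^2)\Big[\tfrac43\|v_k\|^2+\tfrac43\|v_{k+1}\|^2+X_{k,0}^2+X_{k+1,0}^2\Big]\le4t,\end{aligned}$$
where $t=e_k+e_{k+1}$. For $t\le1/8$, the number $r_k^2=\chi_k^2/c_k^2$ therefore lies between $(1-t)^2$ and $1/(1-4t)$. This gives (33). □

Write $a\wedge b=ab^T-ba^T$. For $k\ge1$, define
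$$\Omega_k=v_k\wedge Z_{k-1}=(A^{1/2}X_k)\wedge Z_{k-1},\qquad F_{k,j}=X_{k,j}^2-\sum_{i\ne j}\frac{(\Omega_k)_{ji}^2}{\lambda_j-\lambda_i}. \tag{35}$$
The form of $F_{k,j}$ is borrowed from Uhlenbeck's integrals for Neumann's problem of a particle on a sphere; see Moser [14] and, for discrete versions, Moser and Veselov [15]. By (32) and the antisymmetry of $\Omega_k$,
$$\|\Omega_k\|_F^2=2\|v_k\|^2\le2e_k,\qquad|F_{k,j}-X_{k,j}^2|\le4Je_k. \tag{36}$$
The next lemma shows that $F_{k,j}$ is nearly conserved when $\chi_k$ and $r_k$ are close to one.

**Lemma 10.** *For $k\ge1$ and $0\le j\le J$,*
$$r_k\Omega_{k+1}-\sqrt{\chi_k}\,\Omega_k=\sqrt{h_k}\,(AZ_k)\wedge Z_k, \tag{37}$$
$$r_k^2(F_{k+1,j}-F_{k,j})=(1-\chi_k)(X_{k,j}^2-F_{k,j})+(r_k^2-1)(Z_{k,j}^2-F_{k,j}). \tag{38}$$

*Proof.* The second equation of (31) gives $\sqrt{\chi_k}\,\Omega_k=-(A^{1/2}X_k)\wedge Z_k$. Together with the first, this proves (37). It also shows that
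$$r_k\Omega_{k+1}+\sqrt{\chi_k}\,\Omega_k=b\wedge Z_k,\qquad b=A^{1/2}(r_kX_{k+1}-X_k). \tag{39}$$
By (31), $\sqrt{h_k}\,Z_{k,j}b_j=r_k^2X_{k+1,j}^2-X_{k,j}^2$, and summing over $j$ gives $\sqrt{h_k}\,b^TZ_k=r_k^2-1$.

The $(j,i)$ entry of the right side of (37) is $\sqrt{h_k}(\lambda_j-\lambda_i)Z_{k,j}Z_{k,i}$. Multiply the $(j,i)$ entries of (37) and (39), divide by $\lambda_j-\lambda_i$, and sum over $i\ne j$. With $G_{k,j}=X_{k,j}^2-F_{k,j}$, the result is
$$\begin{aligned}r_k^2G_{k+1,j}-\chi_kG_{k,j}&=\sqrt{h_k}\,Z_{k,j}\big(b_j-(b^TZ_k)Z_{k,j}\big)\\&=r_k^2X_{k+1,j}^2-X_{k,j}^2-(r_k^2-1)Z_{k,j}^2.\end{aligned}$$
Rearranging gives (38). □

**Lemma 11.** *Let $\mathcal I=\{a,\dots,a+m\}$ with $a\ge1$ and $m\ge J$. If $\sum_{k\in\mathcal I}e_k\le10^{-4}$, then there is $j\in\{1,\dots,J\}$ such that*
$$\sum_{k\in\mathcal I}X_{k,j}^2\ge m/3. \tag{40}$$

*Proof.* Put $\tau=10^{-4}$, and let $\sum'$ denote summation over $a\le k<a+m$. By (33),
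$${\sum}'|r_k-1|\le{\sum}'|r_k^2-1|\le16\tau. \tag{41}$$

We first find one iteration at which the gradient is concentrated. Let $V_k$ have zero diagonal and off-diagonal entries $(V_k)_{ji}=Z_{k,j}Z_{k,i}/(\lambda_j-\lambda_i)$. Then $\|V_k\|_F\le4J$, and (32) gives
$$\|V_k-V_{k-1}\|_F\le4J\|Z_kZ_k^T-Z_{k-1}Z_{k-1}^T\|_F\le4J\sqrt{2e_k}.$$
Taking the Frobenius inner product of (37) with $V_k$, we obtain
$$\begin{aligned}\sqrt{h_k}\Big(1-\sum_iZ_{k,i}^4\Big)={}&\langle\Omega_{k+1},V_k\rangle-\langle\Omega_k,V_{k-1}\rangle-\langle\Omega_k,V_k-V_{k-1}\rangle\\&+\big\langle(r_k-1)\Omega_{k+1}+(1-\sqrt{\chi_k})\Omega_k,\,V_k\big\rangle.\end{aligned}$$
The first two terms on the right telescope. By $h_k\ge1$, (36), and (41),
$${\sum}'\Big(1-\sum_iZ_{k,i}^4\Big)\le4J\big(2\sqrt{2\tau}+2\tau+17\tau\sqrt{2\tau}\big)\le0.115J.$$
Also $\sum'100Je_{k+1}\le0.01J$. Since $m\ge J$, some $l\in\{a+1,\dots,a+m\}$ satisfies
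$$1-\sum_iZ_{l-1,i}^4+100Je_l\le\frac18.$$
Hence $4Je_l\le0.005$, and $Z_{l-1,j}^2\ge7/8$ for some $j$. By (29), (30), and (32),
$$\sqrt{\lambda_j}\,|X_{l,j}|\ge\sqrt{7/16}-\sqrt\tau>0.65.$$
This forces $j\ne0$ and $X_{l,j}^2>0.42$. By (36), $0.41\le F_{l,j}\le1.01$.

We now extend the concentration to all of $\mathcal I$. Let $M=\max_{k\in\mathcal I}|F_{k,j}|$. From (33), (38), and (41),
$${\sum}'|F_{k+1,j}-F_{k,j}|\le\tfrac43\cdot17\tau(1+M)\le0.003(1+M).$$
Thus $M\le1.01+0.003(1+M)$, so $M\le2$ and the sum is at most $0.009$. Consequently $F_{k,j}\ge0.4$ for all $k\in\mathcal I$. Using (36) again,
$$\sum_{k\in\mathcal I}X_{k,j}^2\ge0.4m-4J\tau\ge m/3.\qquad\square$$

The starting point is now chosen so that no eigenvector is favored over the whole run. The map in the proof is of the kind used by Nash [16].

**Lemma 12.** *For every $K\ge1$, there is $w\in\Delta$ such that*
$$\sum_{k=1}^KX_{k,j}^2\le K/J,\qquad j=1,\dots,J. \tag{42}$$

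*Proof.* Denote the left side by $H_j(w)$. Since no run terminates, $H_j$ is continuous on $\Delta$. If $w_j=0$, then coordinate $j$ of every $g_k$ and $p_k$ vanishes, so $H_j(w)=0$. Let $H=\max_jH_j$ and $D=\sum_j(H-H_j)$. The map
$$w\longmapsto\Big(\frac{w_j+H(w)-H_j(w)}{1+D(w)}\Big)_{j=1}^J$$
sends $\Delta$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $w_jD=H-H_j$ for all $j$.

If $D>0$, then $H>0$. An index with $H_j=H$ then has $w_j=0$, and hence $H_j=0$, which is impossible. So all the $H_j$ are equal. Their sum is at most $K$, which proves (42). □

**Theorem 13.** *Let $C=2\cdot10^8$, $K\ge1$, and $\kappa\ge C\sqrt K$. There are a problem (1) in $\lceil\sqrt K\rceil+1$ variables and a point $x_0\ne x^*$ for which Algorithm 1 with (R0) satisfies*
$$f(x_K)-f^*\ge\exp\big(-CK^{3/2}/\kappa\big)\,(f(x_0)-f^*). \tag{43}$$
*If also $L\ge C\sqrt K$, the same holds for (R1) and (R2).*

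*Proof.* First let $L=1$ and use (R0). Take (27) and (28) with $J=\lceil\sqrt K\rceil$ and $w$ from Lemma 12. We claim that
$$B_k\le10^6J,\qquad0\le k\le K. \tag{44}$$
Otherwise, let $l\le K$ be the first index at which (44) fails, and put $m=4J$. By (16) and (30),
$$B_k=h_k+\chi_kB_{k-1}\le B_{k-1}+8.$$
Since $B_0\le14$, we have $l>m+1$. On $\mathcal I=\{l-m,\dots,l\}$, it also follows that $B_{k-1}\ge10^6J-8(m+1)\ge10^6J/2$. Furthermore,
$$\sum_{k\in\mathcal I}e_kB_{k-1}=\sum_{k\in\mathcal I}(B_{k-1}-B_k+h_k+1)\le B_{l-m-1}-B_l+9(m+1)\le45J.$$
Thus $\sum_{k\in\mathcal I}e_k\le9\cdot10^{-5}$. Lemma 11 gives $j\ge1$ with $\sum_{k\in\mathcal I}X_{k,j}^2\ge4J/3>K/J$, contrary to (42). This proves (44).

Since $\mu E_k\ge g_{k,0}^2$, we have $u_k\le1/X_{k,0}^2$. Hence $h_0u_0\le\frac{10}9B_0$, and (30) gives $h_ku_k\le48B_{k-1}$ for $k\ge1$. By (20), (44), and $J\le2\sqrt K$,
$$1-\frac{E_{k+1}}{E_k}\le\frac{C\sqrt K}{2\kappa}\le\frac12,\qquad0\le k<K.$$
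Therefore $\pi_k\le C\sqrt K/\kappa$, and (43) follows.

For general $L$, multiply this objective by $L$. The iterates of (R0) are unchanged, and each $B_k$ is divided by $L$. If $L\ge C\sqrt K$, then (44) gives $s_k^Ty_k/\|y_k\|^2\le\|s_k\|^2/s_k^Ty_k\le1$ for $k\le K$. By induction, (R1) and (R2) select $\theta_{k+1}=1$ at these iterations and generate the same points. □

**Theorem 14.** *Under Assumption 1, relation (8) holds for every $K\ge1$, and relation (9) holds for every $0<\varepsilon\le1/2$.*

*Proof.* Theorem 6 bounds $\mathcal S(K)$ from below. In view of Lemmas 7 and 8, it remains for (8) to show that $\mathcal S(K)\le504CK^{3/2}/\kappa$. If $\kappa<C\sqrt K$, this follows from Lemma 7. If the rule is (R1) or (R2) and $L<C\sqrt K$, it follows from Lemma 8. All other cases are covered by Theorem 13.

By (8), $\mathcal S(K)$ is comparable to the minimum of $K^{3/2}/\kappa$, $K/\sqrt\kappa$, and $K\bar L/\kappa$. The least $K$ at which it reaches $\ell\ge\ln2$ is therefore comparable to the maximum of $(\kappa\ell)^{2/3}$, $\sqrt\kappa\,\ell$, and $\kappa\ell/\bar L$. This is (9). □

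## 5. Application to the Choice of Scaling and Spectral Parameter

Multiplying $f$ by a positive constant changes $L$ but not $\kappa$. Table 1 shows the effect according to Theorem 14.

**Table 1:** Worst-case order of the number of exact line search iterations needed to halve the objective gap on (1).

| Method | $L\le1$ | $1\le L\le\kappa^{1/3}$ | $L\ge\kappa^{1/3}$ |
|---|---|---|---|
| Steepest descent | $\kappa$ | $\kappa$ | $\kappa$ |
| STCG with (R1) or (R2) | $\kappa$ | $\kappa/L$ | $\kappa^{2/3}$ |
| STCG with (R0) | $\kappa^{2/3}$ | $\kappa^{2/3}$ | $\kappa^{2/3}$ |
| CG | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |

In this setting, the spectral parameters (7) never improve the worst-case order over $\theta_{k+1}=1$. They match it exactly when $\max\{1,L\}$ is at least of order $\min\{(\kappa\ell)^{1/3},\sqrt\kappa\}$.

None of the three rules admits a dimension-free estimate
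$$f(x_k)-f^*\le C'\kappa^a\exp(-ck/\sqrt\kappa)\,(f(x_0)-f^*)$$
with absolute constants $a,c,C'>0$, since this would give $\mathcal N(1/2)=O(\sqrt\kappa\ln\kappa)$. Indeed, take $K$ to be a small multiple of $\kappa^{2/3}$ in Theorem 13, with $\kappa$ and $L$ large. The resulting problem has $O(\kappa^{1/3})$ variables. CG solves it exactly in $O(\kappa^{1/3})$ steps, while STCG needs order $\kappa^{2/3}$ steps to halve the gap.

The supply chain models in [6] also have the form (1). With the data given there, the three-variable model has the Hessian
$$\begin{pmatrix}2\alpha&-0.84&-0.8\\-0.84&20&0\\-0.8&0&15\end{pmatrix},$$
and the two-variable model has its leading block. Both are positive definite for the tested price sensitivities $\alpha\ge0.1$. Theorem 6 therefore applies to them under exact line search, with $L$ depending on the monetary unit. The lower bounds concern the whole class (1) and do not assert slow convergence on these small models.

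## 6. Conclusion

The worst-case progress of STCG on strictly convex quadratics with exact line search has been determined, up to absolute constants, for every iteration count and every scale of the objective. Symmetrizing the Dai–Liao matrix reduces the gain over steepest descent from $\min\{K,\sqrt\kappa\}$ to $\min\{\sqrt K,\sqrt\kappa\}$. The spectral parameters (7) further limit this gain to $\max\{1,L\}$.

The constants have not been optimized, and those of Theorem 13 are too large to predict behavior at moderate condition numbers. The complexity lower bounds carry over to the worst case over strong Wolfe steps with sufficient decrease constant at most $1/2$, since exact steps are admissible there. The upper bound is proved only for exact steps, for which the random parameter has no effect. Whether that parameter can improve the exponent $2/3$ under a suitably designed inexact line search remains open.
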